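# Robust factor analysis with outlying cells in every row

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Gaussian factor model can be estimated when an adversary may replace $s$ cells in every row of the data matrix, as well as a fraction $\delta$ of whole rows. For $p$ variables with communalities at most $h$, we find the minimax error up to absolute constants, for all sample sizes and any number of factors. The loss is the largest error in the variance of a signed average of the standardized variables. For a fixed number of factors, the same rate holds for the mean absolute error of the fitted correlations. The rate contains a term that decreases only like $(\log n)^{-1/2}$. For weak factors and very large samples, the two kinds of outliers together can cause an error of order $\sqrt{p/\log p}$ times the sum of their separate errors. The lower bound rests on an exact coupling that hides a factor. It is attained by a minimum distance estimator based on signs, for which we do not have a fast algorithm.

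## 1. Introduction

Factor analysis explains the correlations between many variables by a few latent ones, so outliers that distort the correlations also distort the factors. Pison, Rousseeuw, Filzmoser and Croux [19] therefore applied principal factor analysis to the minimum covariance determinant (MCD) scatter matrix, and showed that the resulting influence function is bounded.

Their theory treats a whole row as the outlier. Their simulations do something different: each outlying row has exactly one bad entry, and the methods are compared through the entries of $LL'$, where $L$ is the loading matrix. The MCD can afford such rows only while they are a minority. Indeed, one change per row suffices to put all the data on a hyperplane. Yet nearly all cells are then still clean. We ask how well the best method can do when every row may have a few bad cells, and some rows may be entirely bad.

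Outlying cells were studied systematically by Alqallaf et al. [3], and together with outlying rows by Agostinelli et al. [1]; see [11] for a recent survey. For outlying rows alone, minimax rates for scatter matrices are given in [8]. When a fraction $\varepsilon$ of the cells is hit at random, Loh and Tan [14] bound the entrywise error of rank-based estimators by a multiple of $\varepsilon+\sqrt{(\log p)/n}$, and Pacreau and Lounici [18] obtain operator norm bounds. The closest work is that of Liu et al. [13], who estimate a mean under adversarial budgets of cells, using couplings with few differing entries. Awasthi et al. [4] treat principal components under perturbations of bounded norm, and Mendelson et al. [17] ask which perturbations of a standard normal vector are undetectable. To our knowledge, the minimax rate for a factor model with adversarial cells was not known.

Section 2 states this rate, both for a cap on the bad cells in each row and for a cap on their total number. In Section 3 we prove the lower bound by hiding factors. Section 4 constructs an estimator that attains it, and Section 5 gives examples. The longer derivations are in the appendix.

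## 2. The factor analysis model

The clean data are $n$ independent copies of
$$X=\mu+\Lambda\Phi+\zeta,\qquad \Phi\sim N_k(0,I),\quad \zeta\sim N_p(0,\operatorname{diag}(\Psi)),\tag{2.1}$$
with $\Phi$ and $\zeta$ independent and all parameters unknown. The correlation matrix is $R=LL'+\operatorname{diag}(P)$, where the rows $L_j$ of $L$ are the standardized loadings. Let $\mathcal R(k,h)$ be the compact set of such correlation matrices with all communalities $\|L_j\|^2\le h$.

After seeing the sample, a possibly randomized adversary replaces at most $\delta n$ rows, and at most $s$ cells in each other row, by arbitrary values.

A whole column can be overwritten in this way, so the loss has to average over variables. For a symmetric matrix $M$ put
$$\|M\|_\square=\frac1{p^2}\max_{w\in\{-1,1\}^p}|w'Mw|,\qquad \|M\|_1=\frac1{p^2}\sum_{i,j}|M_{ij}|.$$
Thus $\|\hat R-R\|_\square$ is the largest error in the variance of a signed average of the standardized variables. The loss $\|\hat R-R\|_1$ averages the absolute errors in the off-diagonal entries of $LL'$.

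Let $I,J$ partition the variables, and let $u,v$ be sign vectors on $I,J$. Comparing $w=(u,v)$ with $w=(u,-v)$ gives
$$|u'M_{IJ}v|\le \tfrac12p^2\|M\|_\square .\tag{2.2}$$
Always $\|M\|_\square\le\|M\|_1$, and we show in the appendix that
$$\|\tilde R-R\|_1\le4k\|\tilde R-R\|_\square\qquad\text{for } R,\tilde R\in\mathcal R(k,h).\tag{2.3}$$

Let $\mathcal E=\inf_{\hat R}\sup E\|\hat R-R\|_\square$. The infimum is over all estimators, and the supremum is over all models (2.1) with $R\in\mathcal R(k,h)$ and all adversaries. Define
$$\varepsilon=\frac sp,\qquad \tau=\sqrt{h+\frac1p},\qquad \nu=\frac1{\sqrt n}+\tau\delta .$$
Throughout, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

**Theorem 1.** *For all $n,p\ge2$, $k\ge1$, $0<h<1$, $0\le\delta\le1$ and integers $0\le s\le p$,*
$$\mathcal E\asymp\min\left\{h,\ \ \tau\nu+\frac{\tau\varepsilon}{\sqrt{\log(2+\varepsilon/\nu)}}+\tau^2\varepsilon\right\}.\tag{2.4}$$
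*For the loss $\|\cdot\|_1$ the same lower bound holds, and the upper bound holds with an extra factor $k$.*

The first entry of the minimum corresponds to the trivial estimate $\hat R=I$. The term $\tau\nu$ is the error without outlying cells, and $\tau^2\varepsilon$ is the bias that the cells alone cause in an infinite sample. The middle term couples the cells to the sample size and to the outlying rows.

The logarithm is due to the cap in each row, as the next result shows.

**Theorem 2.** *Suppose instead that, besides the $\delta n$ rows, at most $\varepsilon np$ cells are replaced in total, in any positions, where $0\le\varepsilon\le1$. Then Theorem 1 holds with the right side of (2.4) replaced by $\min\{h,\tau(\nu+\varepsilon)\}$.*

## 3. The lower bound

### 3.1. Hiding a factor

Call two distributions on $\mathbb R^p$ *$s$-convertible* if they have a coupling in which the two vectors almost surely differ in at most $s$ coordinates. By drawing from the conditional distribution, the adversary can then turn a row from either one into a row from the other. Write $\gamma_p=N_p(0,I)$, and let $Z$ denote a standard normal variable.

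**Proposition 1.** *A distribution $Q$ and $\gamma_p$ are $s$-convertible in each of the following cases:*

*(a) $\log(dQ/d\gamma_p)$ is $K$-Lipschitz with $K\le s\sqrt{3/(p+2)}$, in particular with $K\le s/\sqrt p$;*

*(b) $Q=N_p(0,I+\vartheta vv')$ with $\|v\|=1$ and $0\le\vartheta\le s/(6p)$.*

Part (a) applies to a shift of the mean. To apply it to a factor, we first cut off the tails. The density of $N(0,1+\vartheta)$ with respect to $\gamma_1$ is
$$q(u)=(1+\vartheta)^{-1/2}\exp\frac{\vartheta u^2}{2(1+\vartheta)}.$$
For $t\ge0$ write
$$q=(1-b)q^\circ+r,\qquad r(u)=(q(u)-q(t))_+,\qquad b=Er(Z).\tag{3.1}$$
Then $q^\circ$ is a probability density with respect to $\gamma_1$, and $\log q^\circ$ is Lipschitz with constant $\vartheta t/(1+\vartheta)\le\vartheta t$.

We have $r(u)\le\frac12\vartheta u^2e^{\vartheta u^2/2}1(|u|>t)$ and $EZ^4e^{3Z^2/8}=96$. For $\vartheta\le1/8$ this gives
$$Er(Z)^2\le24\vartheta^2e^{-t^2/4},\qquad b\le5\vartheta e^{-t^2/8}.\tag{3.2}$$

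**Example 1.** Take $p=1000$ and $\vartheta=1$, so that the factor doubles the variance in the direction $v$. The distribution $N_p(0,I+vv')$ has density $q(v'x)$. For $t=5.4$ we get $K=2.7<50\sqrt{3/1002}$ and $b\le \Pr(\sqrt2|Z|>5.4)<0.00014$. So, except with probability $0.00014$, a row can be turned into independent noise by changing at most 5% of its cells. The same coupling, read backwards, creates a factor from noise.

### 3.2. Proof of the lower bound in Theorem 1

We use one-factor models with $\mu=0$, unit specific variances and loadings $\lambda_j^2\le h$. Their correlations are $\lambda_i\lambda_j/\sqrt{(1+\lambda_i^2)(1+\lambda_j^2)}$. The adversary may use latent quantities, such as $\Phi$ or a mixture label, by drawing them from their conditional distribution given the row. We need two standard reductions.

**(i) Two models.** If two models can produce data distributions within total variation distance $1/2$ of each other, the triangle inequality gives $\mathcal E\ge\|R-\tilde R\|_\square/4$.

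**(ii) Many models.** Let $m=\lfloor p/2\rfloor$ and consider
$$\lambda^\sigma=(a,\dots,a,d\sigma_1,\dots,d\sigma_m)',\qquad\sigma\in\{-1,1\}^m .\tag{3.3}$$
Suppose that the adversary can make the rows independent with distribution $H_\sigma$, and that $n\,\mathrm{KL}(H_\sigma\|H_0)\le m/8$ for all $\sigma$ and one fixed $H_0$. Then $\mathcal E\ge ad/18$.

To see this, let $\sigma$ be uniform. Estimate $\sigma_j$ by the sign of $\sum_{i\le p-m}\hat R_{i,p-m+j}$, and let $\pi_j$ be the error probability. The mutual information between $\sigma$ and the data is at most $m/8$. By independence of the $\sigma_j$ and Fano's inequality, it is at least $2\sum_j(1/2-\pi_j)^2$. Hence $\sum_j\pi_j\ge m/4$. A wrong sign means that the corresponding column sum is in error by at least $(p-m)ad/2$. By (2.2), the risk is at least $m(p-m)ad/(4p^2)\ge ad/18$.

**Choice of the cut-off.** Put $\omega(x)=x+\varepsilon/\sqrt{\log(2+\varepsilon/x)}$ for $x>0$. This function is increasing and satisfies $\omega(2x)\le2\omega(x)$. It therefore suffices to prove
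$$\mathcal E\gtrsim\min\{h,\tau\omega(x)\}\quad\text{for }x=n^{-1/2}\text{ and for }x=\tau\delta>0,\tag{3.4}$$
$$\mathcal E\gtrsim\min\{h,\tau^2\varepsilon\}.\tag{3.5}$$
Given $x$, take $t=0$ if $\varepsilon\le x$, and $t^2=8\log(2+\varepsilon/x)$ otherwise. In both cases $\omega=\omega(x)$ satisfies
$$\omega t\le6\varepsilon,\qquad \omega e^{-t^2/8}\le3x.\tag{3.6}$$
Let $c_0=1/200$ and $B=c_0\min\{h,\tau\omega\}$.

**The case $h\le1/p$.** Here $\tau^2\le2/p$. Take $a=d=\sqrt B$ in (3.3). A clean row has density $q(v'\,\cdot)$ with respect to $\gamma_p$, where $v=\lambda^\sigma/\|\lambda^\sigma\|$ and
$$\vartheta=pB\le\min\{c_0,\ 2c_0\sqrt p\,\omega\}.$$
By (3.6), $\vartheta t\le12c_0s/\sqrt p$. So Proposition 1(a) converts the first component of (3.1) into $\gamma_p$. The resulting $H_\sigma$ has density $1-b+r(v'\,\cdot)$. Bounding the divergence by the chi-squared divergence and using (3.2),
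$$\mathrm{KL}(H_\sigma\|\gamma_p)\le Er(Z)^2\le864c_0^2px^2\le mx^2/8 .$$
For $x=n^{-1/2}$, reduction (ii) gives $\mathcal E\ge B/18$.

For $x=\tau\delta$ we have $b\le15c_0p\tau^2\delta\le\delta/2$. The adversary now also replaces the rows from the second component by new draws from $\gamma_p$, provided there are at most $\delta n$ of them. By Markov's inequality this is possible with probability at least $1/2$. The data are then within distance $1/2$ of a clean sample from $\gamma_p$. Since $\|R-I\|_\square\ge B/4$, reduction (i) gives (3.4).

For (3.5), take all $\lambda_j^2=\min\{h,\varepsilon/(6p)\}$ and apply Proposition 1(b) and reduction (i).

**The case $h>1/p$.** Here $h\le\tau^2\le2h$. For $x=n^{-1/2}$, take $a=\sqrt h$ and $d=B/a\le2c_0\omega$ in (3.3). Given $\Phi$, the last $m$ cells are $N_m(d\Phi\sigma,I)$ and independent of the others.

When $|\Phi|\le t$, their log density with respect to $\gamma_m$ has Lipschitz constant at most $dt\sqrt m\le s/\sqrt m$. The adversary then converts them into $\gamma_m$. Let $H_0$ be the model with $d=0$. Conditioning on $\Phi$ gives
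$$\mathrm{KL}(H_\sigma\|H_0)\le\tfrac12md^2E[\Phi^2 1(|\Phi|>t)]\le2md^2e^{-t^2/4}\le72c_0^2m/n .$$
Reduction (ii) again gives $\mathcal E\ge B/18$.

For $x=\tau\delta$, put $a^2=h/2$ and $\vartheta=B/h\le\min\{c_0,2c_0\omega/\tau\}$. Compare the models
$$a\Phi\mathbf 1+\zeta\quad\text{and}\quad a\tilde\Phi\mathbf 1+\zeta,\qquad \Phi\sim N(0,1),\quad\tilde\Phi\sim N(0,1+\vartheta).$$
Their correlation matrices are at distance at least $B/16$.

Split the distribution of $\tilde\Phi$ by (3.1). By monotonicity of the likelihood ratios, its first component lies stochastically between $N(-\vartheta t,1)$ and $N(\vartheta t,1)$. Its quantile coupling with $\Phi$ therefore has $|\tilde\Phi-\Phi|\le\vartheta t$.

Given this pair, Proposition 1(a) converts $N_p(a\tilde\Phi\mathbf 1,I)$ into $N_p(a\Phi\mathbf 1,I)$, because $a\vartheta t\sqrt p\le12c_0s/\sqrt p$. The second component has weight $b\le30c_0\delta\le\delta/2$, so its rows can be replaced as before. Reduction (i) gives (3.4).

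For (3.5), let all loadings be $\sqrt h$, and compare with the model in which $\min(s,m)\ge s/3$ of them change sign. Overwriting these columns by zeros makes the data distributions equal. The choice $w=\mathbf 1$ shows that $\|R-\tilde R\|_\square\ge h\varepsilon/3$. This completes the proof. ∎

## 4. An estimator that attains the bound

Pairing the rows removes the location, and taking signs removes the scales. Let $N=\lfloor n/2\rfloor$ and
$$y_i=\operatorname{sign}(x_{2i}-x_{2i-1})\in\{-1,1\}^p,\qquad i=1,\dots,N,$$
with $\operatorname{sign}(0)=1$. For clean data, the $y_i$ are independent copies of $Y=\operatorname{sign}(X)$ with $X\sim N_p(0,R)$. Contamination makes at most $3\delta N$ of them arbitrary and changes at most $2s$ entries in each of the others.

Fix a small absolute constant $0<\eta\le1/2$, to be determined by Proposition 2.

When $\tau>\eta$, the quadrant correlations $\sin\big(\frac\pi{2N}\sum_iy_{ij}y_{il}\big)$ are enough. Since $EY_jY_l=\frac2\pi\arcsin R_{jl}$, their expected $\|\cdot\|_1$ error is at most
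$$\tfrac\pi2(N^{-1/2}+6\delta+12\varepsilon)\lesssim\tau\nu+\tau^2\varepsilon .\tag{4.1}$$
Passing to a nearest point of $\mathcal R(k,h)$ at most doubles this error. From now on we assume $\tau\le\eta$.

### 4.1. The theoretical functional

Section 3 suggests that a factor is hardest to hide in rows with a large score. We therefore give these rows exponentially increasing weights, up to a ceiling. For $1\le t\le\eta/\tau$ put
$$\beta=\frac t{p\tau},\qquad\kappa=\eta e^{-4t^2},\qquad f(u)=\frac{\kappa e^u}{1+\kappa e^u},$$
and define
$$M_R(w)=Ef(\beta w'Y),\qquad w\in\{-1,1\}^p .$$
The function $f$ is bounded by 1, which limits the effect of a bad row. Its logarithm is 1-Lipschitz, which limits the effect of a bad cell. Note that $\beta\le\eta$. By the symmetry of $Y$,
$$M_R(w)\ge f(0)/2\ge\kappa/4.\tag{4.2}$$

**Proposition 2.** *If $\eta$ is a sufficiently small absolute constant and $1\le t\le\eta/\tau$, then for all $k$ and all $R,\tilde R\in\mathcal R(k,h)$,*
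$$\max_w|\log M_{\tilde R}(w)-\log M_R(w)|\ge\frac{t^2}{2\pi\tau^2}\|\tilde R-R\|_\square .$$

This separation is quadratic in $t$, whereas the effect of the bad cells will be only linear in $t$.

### 4.2. The empirical version

Let $\hat M(w)=N^{-1}\sum_if(\beta w'y_i)$, and take
$$\hat R\in\arg\min_{S\in\mathcal R(k,h)}\ \max_w|\log M_S(w)-\log\hat M(w)|.\tag{4.3}$$

Let $\hat M_0$ be the same average for the clean sample, and put $V=\max_w|\hat M_0(w)-M_R(w)|$. The function $f$ is $\frac14$-Lipschitz. Symmetrization and the contraction principle [12, Theorem 4.12] give, with independent random signs $\sigma_i$,
$$EV\le\beta\,E\max_w\Big|\frac1N\sum_i\sigma_iw'y_i\Big|\le\frac{\beta p}{\sqrt N}\le\frac{2t}{\tau\sqrt n}.$$

Changing $2s$ signs moves $\beta w'y_i$ by at most $4\beta s$. Hence
$$e^{-4\beta s}(\hat M_0-3\delta)\le\hat M\le e^{4\beta s}(\hat M_0+3\delta).$$

Put $W=4(V+3\delta)/\kappa$. If $W\le1/2$, then by (4.2) the objective in (4.3) is at most $4\beta s+2W$ at the true $R$. Proposition 2 and the triangle inequality then give
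$$\|\hat R-R\|_\square\le\frac{2\pi\tau^2}{t^2}(8\beta s+4W)\lesssim\frac{\tau\varepsilon}t+\tau^2W .$$
If $W>1/2$, then $\|\hat R-R\|_\square\le2h\le4\tau^2W$. Taking expectations,
$$E\|\hat R-R\|_\square\lesssim\frac{\tau\varepsilon}t+e^{5t^2}\tau\nu .\tag{4.4}$$

Now let $\ell=\sqrt{\log(2+\varepsilon/\nu)}$ and choose $t=\max\{1,\min(\ell/4,\eta/\tau)\}$. Then
$$\frac1t\le\frac4\ell+\frac\tau\eta,\qquad e^{5t^2}\nu\le e^5\nu+\nu(2+\varepsilon/\nu)^{5/16}\lesssim\nu+\frac\varepsilon\ell .$$
So (4.4) is bounded by a multiple of the second entry of the minimum in (2.4). When the first entry is smaller we use $\hat R=I$. All these estimates lie in $\mathcal R(k,h)$, so (2.3) gives the statement about $\|\cdot\|_1$. This proves Theorem 1. ∎

## 5. Examples

When $h$ is a fixed constant, the rate is $\min\{1,n^{-1/2}+\delta+\varepsilon\}$, and quadrant correlations attain it. The new effects appear for weaker factors. In the following examples we take $h=1/p$, so that the eigenvalues of $R$ are at most 2.

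**Example 2.** Allow one bad cell per row and no bad rows. Table 1 shows the resulting rates.

Table 1. Order of the minimax error for $h=1/p$ and $\delta=0$

| Sample size | One cell in each row | $n$ cells anywhere |
|---|---|---|
| $p\le n\le p^2$ | $(pn)^{-1/2}$ | $(pn)^{-1/2}$ |
| $p^2\le n\le e^p$ | $p^{-3/2}/\sqrt{\log(2+n/p^2)}$ | $p^{-3/2}$ |
| $n\ge e^p$ | $p^{-2}$ | $p^{-3/2}$ |

An entrywise bias bound of order $\varepsilon=1/p$ is uninformative here, since the correlations themselves are at most $1/p$. The best attainable error is much smaller. However, coming within a constant factor of its limit $p^{-2}$ takes exponentially many observations.

**Example 3.** Let $n\to\infty$. One bad cell per row causes an error of order $p^{-2}$. A fraction $\delta=1/p$ of bad rows, without bad cells, also causes an error of order $p^{-2}$. When both are present, (2.4) gives
$$\mathcal E\asymp\frac{p^{-3/2}}{\sqrt{\log p}},$$
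which is larger by a factor $\sqrt{p/\log p}$. Section 3 explains why. The cells hide the factor in ordinary rows, and only the few extreme rows have to be replaced entirely.

**Example 4.** Let $n=p^2$, $\delta=0$ and $p\to\infty$. The error relative to the trivial estimate is
$$\frac{\mathcal E}{h}\asymp\min\Big\{1,\ \frac1{\sqrt p}+\frac s{\sqrt{p\log(2+s)}}\Big\}.$$
It tends to zero if and only if $s=o(\sqrt{p\log p})$. Factors of this strength can thus be hidden by a vanishing fraction of the cells.

## 6. Discussion

Our adversary chooses the positions and values of the bad cells. The upper bounds therefore cover the random outliers simulated in [19], but the lower bounds do not apply to that milder mechanism. The upper bounds assume Gaussian clean data, and the gain from large $t$ relies on this assumption far into the tails.

We have not optimized the constants, nor the dependence on $k$ for the loss $\|\cdot\|_1$. The estimator (4.3) needs $h$, $s$ and $\delta$ as input, and it involves a maximum over $2^p$ sign vectors. We do not know whether the rate (2.4) can be attained in polynomial time.

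## Appendix

### A.1. An isoperimetric inequality

Let $G$ and $g$ be the standard normal distribution function and density, and put $\Gamma_c(\alpha)=G(G^{-1}(\alpha)+c)$. For $c\ge0$ this function is increasing and concave on $[0,1]$. For $A\subset\mathbb R^p$, let $A^s$ be the set of points that differ from some point of $A$ in at most $s$ coordinates. If $A$ is $\sigma$-compact, then so is $A^s$. If $A$ is compact, then $A^s$ is closed.

The isoperimetric problem for these neighborhoods was studied by Harper [10], and we do not claim the order $p^{-1/2}$ below as new. We prove directly the form that we need.

**Lemma 1.** *For $\sigma$-compact $A\subset\mathbb R^p$ we have $\gamma_p(A^1)\ge\Gamma_{c_p}(\gamma_p(A))$, where $c_p=\sqrt{3/(p+2)}$.*

*Proof.* For $p=1$, a nonempty $A$ has $A^1=\mathbb R$. Let $p\ge2$, assume the result for $p-1$, and put $c=c_{p-1}\le1$.

Let $A_x$ be the section of $A$ at first coordinate $x$. Put $\alpha(x)=\gamma_{p-1}(A_x)$ and $\alpha^*=\sup_x\alpha(x)$. The section of $A^1$ at $x$ contains $(A_x)^1$ and every $A_y$. Therefore
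$$\gamma_p(A^1)\ge E\max\{\Gamma_c(\alpha(Z)),\alpha^*\}.\tag{A.1}$$
The cases $\alpha^*\in\{0,1\}$ are immediate, so write $\alpha^*=G(z)$. If $\gamma_p(A)\le G(z-c)$, then (A.1) gives $\gamma_p(A^1)\ge\alpha^*\ge\Gamma_c(\gamma_p(A))$, which suffices.

Otherwise $\gamma_p(A)=F(z)$, where $F(x)=(1-\rho)G(x-c)+\rho G(x)$ for some $\rho\in(0,1]$. Consider the line through $(G(z-c),G(z))$ and $(G(z),G(z+c))$. By concavity, it lies below $\max\{\Gamma_c,\alpha^*\}$ on $[0,\alpha^*]$. So (A.1) gives $\gamma_p(A^1)\ge F(z+c)$.

From $F'(x)=g(x)\{(1-\rho)e^{cx-c^2/2}+\rho\}$ we obtain $(\log F')''\le-\theta^2$, where $\theta^2=1-c^2/4$. This implies $(G^{-1}\circ F)'\ge\theta$, which is a one-dimensional case of [5].

Indeed, fix $x$ and let $y=G^{-1}(F(x))$. The ratio of $F'$ to the normal density $u\mapsto\theta g(\theta(u-x)+y)$ is log-concave. The two densities have the same mass on each side of $x$. So the ratio is at least 1 somewhere on each side, and hence at $x$. This says $F'(x)\ge\theta g(y)$, as required.

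It follows that $F(z+c)\ge\Gamma_{c\theta}(F(z))$. Finally,
$$c^2\theta^2=\frac3{p+1}\Big(1-\frac3{4(p+1)}\Big)\ge\frac3{p+2}\qquad\text{for }p\ge2.\qquad∎$$

### A.2. Proof of Proposition 1

The set of pairs that differ in at most $s$ coordinates is closed. By Strassen's theorem [22, Theorem 11], it supports a coupling of $Q$ and $\gamma_p$ provided that
$$Q(A)\le\gamma_p(A^s)\quad\text{for all compact }A.\tag{A.2}$$
This duality has also been used for adversarial classification [21]. Write $\alpha=\gamma_p(A)$.

(a) We first show that $Q(A)\le\Gamma_K(\alpha)$, a comparison known in differential privacy [9]. By the Gaussian isoperimetric inequality [6], the $K$-Lipschitz function $\log(dQ/d\gamma_p)$ is distributed under $\gamma_p$ as $\psi(Z)$, for some nondecreasing $K$-Lipschitz $\psi$. With $G(-z)=\alpha$, the Neyman–Pearson lemma gives
$$Q(A)\le\int_z^\infty e^{\psi(u)}g(u)\,du .$$
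The density $e^\psi g$ has a nonincreasing likelihood ratio with respect to $N(K,1)$. So this integral is at most $G(K-z)=\Gamma_K(\alpha)$. Applying Lemma 1 $s$ times gives $\gamma_p(A^s)\ge\Gamma_{sc_p}(\alpha)$, and (A.2) follows.

(b) Assume $\vartheta>0$. The Loomis–Whitney inequality [15], transferred to $\gamma_p$ coordinatewise, bounds $\gamma_p(A)^{p-1}$ by the product of the measures of the $p$ projections of $A$ along the axes. Each of these measures is at most $\gamma_p(A^1)$. Hence $\gamma_p(A^1)\ge\gamma_p(A)^{1-1/p}$. Since $(1-1/p)^s\le1-\varepsilon/2$, iteration gives
$$\gamma_p(A^s)\ge\gamma_p(A)^{1-\varepsilon/2}\quad\text{for all $\sigma$-compact }A.\tag{A.3}$$

Suppose first that $\alpha\le1/2$. We have $Eq(Z)^{1/(2\vartheta)}\le Ee^{Z^2/4}=\sqrt2$. Hölder's inequality then gives
$$Q(A)\le2^\vartheta\alpha^{1-2\vartheta}\le\alpha^{1-3\vartheta}.$$
As $3\vartheta\le\varepsilon/2$, (A.2) follows from (A.3).

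If $\alpha>1/2$, let $O$ be the open complement of $A^s$. Then $\gamma_p(O)<1/2$, and $O^s$ is disjoint from $A$. By (A.3), $1-\alpha\ge2^{\varepsilon/2}\gamma_p(O)$. Since $q\ge e^{-\vartheta/2}$,
$$1-Q(A)\ge e^{-\vartheta/2}2^{\varepsilon/2}\gamma_p(O)\ge\gamma_p(O),$$
which is again (A.2). ∎

### A.3. Proof of Proposition 2

Let $\Delta=\tilde R-R$ and $D=p^2\|\Delta\|_\square$. After exchanging $R$ and $\tilde R$ if necessary, choose a sign vector $w$ with $w'\Delta w=D$.

Since $\Delta$ has zero diagonal, its quadratic form is affine in each coordinate. It is thus bounded in absolute value by $D$ on $[-1,1]^p$. Polarization gives
$$|u'\Delta v|\le2D\quad\text{for all sign vectors }u,v.\tag{A.4}$$

For $0\le z\le1$, the matrix $R_z=R+z\Delta$ lies in $\mathcal R(2k,h)$. Fix $z$. Let $L_i$ and $\Phi$ be the loadings and factors of $R_z$, and let $P_i=1-\|L_i\|^2\ge1/2$. Write $U=\beta w'Y$ and $M=Ef(U)$ for this model.

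**Step 1: a weighted distribution.** Given $\Phi$, the $Y_i$ are independent with means $2G(L_i'\Phi/\sqrt{P_i})-1$. So $E(U\mid\Phi)$ has mean zero and is Lipschitz in $\Phi$ with constant at most $\beta p\sqrt{2h}$. Hoeffding's lemma and Gaussian concentration give
$$Ee^{2U}\le\exp(2\beta^2p+4\beta^2p^2h)\le e^{4t^2}.$$
Hence $Ef(U)^2\le\kappa^2e^{4t^2}=\eta\kappa$. Let $E^*$ denote expectation after weighting by $f(U)/M$. By (4.2),
$$E^*f(U)\le4\eta,\qquad E\{f(U)/M\}^2\le16e^{4t^2}.\tag{A.5}$$

For any standardized linear combination $Z$ of the factors, Cauchy–Schwarz now gives $E^*e^{Z^2/8}\le5e^{2t^2}$. By Markov's inequality and $t\ge1$, it follows that $E^*Z^4\le Ct^4$.

Let
$$a_i=P_i^{-1/2}\exp\{-(L_i'\Phi)^2/(2P_i)\},$$
so that $a_i/\sqrt{2\pi}$ is the conditional density of $X_i$ at zero. Then $a_i\le\sqrt2$ and $|a_i-1|\le h+(L_i'\Phi)^2$. Therefore
$$\{E^*(a_i-1)^2\}^{1/2}\le Cht^2\le C\eta^2.\tag{A.6}$$

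**Step 2: the derivative.** Plackett's identity [20] states that the derivative of a normal density with respect to the correlation $R_{ij}$, $i\ne j$, equals its mixed derivative in $x_i$ and $x_j$. Integrating in these two variables and conditioning on $\Phi$ gives
$$\frac{\partial M}{\partial R_{ij}}=\frac{w_iw_j}{2\pi}E\big[a_ia_j\{f(U_{ij}+2\beta)-2f(U_{ij})+f(U_{ij}-2\beta)\}\big],$$
where $\xi_i=w_iY_i$ and $U_{ij}=U-\beta(\xi_i+\xi_j)$.

The second difference equals $4\beta^2f''$ at a point within $4\beta$ of $U$. We have $f''=f(1-f)(1-2f)$, and $\log f$ is 1-Lipschitz. So the second difference can be written as
$$4\beta^2f(U)\{1+\chi(U,\xi_i,\xi_j)\},\qquad|\chi(U,\pm1,\pm1)|\le C\{\beta+f(U)\},$$
with a function $\chi$ that does not depend on $i$ or $j$. Summing over pairs,
$$\frac d{dz}\log M_{R_z}(w)=\frac{\beta^2}\pi\sum_{i,j}\Delta_{ij}w_iw_jE^*\big[a_ia_j\{1+\chi(U,\xi_i,\xi_j)\}\big].\tag{A.7}$$

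**Step 3: the remainder.** The expression in square brackets in (A.7) equals
$$1+(a_i-1)a_j+(a_j-1)+\sum_{x,y=\pm1}\big[a_i1(\xi_i=x)\chi(U,x,y)\big]\big[a_j1(\xi_j=y)\big].$$
The constant 1 contributes $D$ to the sum in (A.7). Each of the other six terms has the form $A_iB_j$. By (A.5), (A.6), $f\le1$ and $\beta\le\eta$, each satisfies
$$\max_i\|A_i\|\,\max_j\|B_j\|\le C\sqrt\eta$$
in the $L^2$ norm of $E^*$.

Grothendieck's inequality (see [2]) states that, for vectors in a real Hilbert space,
$$\Big|\sum_{i,j}\Delta_{ij}\langle A_i,B_j\rangle\Big|\le2\max_{u,v\in\{-1,1\}^p}|u'\Delta v|\ \max_i\|A_i\|\,\max_j\|B_j\|.$$
Apply it to $w_iA_i$ and $w_jB_j$, and use (A.4). The six terms together contribute at most $C\sqrt\eta\,D$ in absolute value. For small enough $\eta$, (A.7) is therefore at least $\beta^2D/(2\pi)$. Integrating over $z\in[0,1]$ proves the proposition. ∎

### A.4. Proof of (2.3)

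Let $\Delta=\tilde R-R$, and let $I,J$ partition the variables. The block $\Delta_{IJ}$ has rank at most $2k$. Apply Auerbach's lemma to its row space with the $\ell_1$ norm, and extend the dual basis by the Hahn–Banach theorem. This gives at most $2k$ vectors $v_l\in[-1,1]^J$ such that every row $x$ satisfies $\sum_j|x_j|\le\sum_l|x'v_l|$. Summing over the rows and using (2.2),
$$\sum_{i\in I,\,j\in J}|\Delta_{ij}|\le kp^2\|\Delta\|_\square .$$
For a uniformly random partition, the left side has expectation $p^2\|\Delta\|_1/4$. ∎

### A.5. Proof of Theorem 2

For the upper bound, (4.1) remains valid when $\tau>\eta$. When $\tau\le\eta$, use (4.3) with $t=1$. A bad cell changes one term of $\hat M(w)$ by at most $\beta/2$, so all bad cells together change $\hat M(w)$ by at most $2\varepsilon/\tau$. Repeat Section 4.2 with $s=0$ and with $V+2\varepsilon/\tau$ in place of $V$. This gives an error of order at most $\tau(\nu+\varepsilon)$.

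For the lower bound, Theorem 1 with $s=0$ gives $\min\{h,\tau\nu\}$. It remains to obtain $B=c_0\min\{h,\tau\varepsilon\}$ when $\varepsilon>0$.

If $h\le1/p$, compare $\gamma_p$ with the model $Q$ whose loadings all equal $\sqrt B$. Then $\mathrm{KL}(Q\|\gamma_p)\le(pB)^2/4$. Marton's inequality for product measures [16] gives a coupling in which the expected number of differing cells is at most
$$\sqrt{p\,\mathrm{KL}(Q\|\gamma_p)/2}\le2c_0p\varepsilon .$$

If $h>1/p$, take $a=\sqrt h$ and $\sigma=\mathbf 1$ in (3.3), and compare $d=B/a$ with $d=0$. Given $\Phi$, couple each cell maximally. The expected number of differing cells is at most $md\,E|\Phi|\le2c_0p\varepsilon$.

In both cases the two correlation matrices are at distance at least $B/5$. By Markov's inequality, the adversary can convert the whole sample within its budget with probability at least $1/2$. Reduction (i) completes the proof. ∎

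## References

[1] C. Agostinelli, A. Leung, V.J. Yohai, R.H. Zamar, Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination, TEST 24 (2015) 441–461.

[2] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

[3] F. Alqallaf, S. Van Aelst, V.J. Yohai, R.H. Zamar, Propagation of outliers in multivariate data, Ann. Statist. 37 (2009) 311–331.

[4] P. Awasthi, X. Chen, A. Vijayaraghavan, Estimating principal components under adversarial perturbations, arXiv:2006.00602, 2020.

[5] D. Bakry, M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. 123 (1996) 259–281.

[6] C. Borell, The Brunn–Minkowski inequality in Gauss space, Invent. Math. 30 (1975) 207–216.

[7] T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd Edition, Wiley, Hoboken, 2006 (for the information inequalities in Section 3.2).

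[8] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018) 1932–1960.

[9] S. Gopi, Y.T. Lee, D. Liu, Private convex optimization via exponential mechanism, in: Conference on Learning Theory, 2022.

[10] L.H. Harper, On an isoperimetric problem for Hamming graphs, Discrete Appl. Math. 95 (1999) 285–309.

[11] M. Hubert, J. Raymaekers, P.J. Rousseeuw, Cellwise outliers, arXiv:2604.14182, 2026.

[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[13] Z. Liu, J. Park, T. Rekatsinas, C. Tzamos, On robust mean estimation under coordinate-level corruption, arXiv:2002.04137, 2020.

[14] P.-L. Loh, X.L. Tan, High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination, Electron. J. Statist. 12 (2018) 1429–1467.

[15] L.H. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, Bull. Amer. Math. Soc. 55 (1949) 961–962.

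[16] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inform. Theory 32 (1986) 445–446.

[17] S. Mendelson, G. Paouris, R. Vershynin, Can we spot a fake?, arXiv:2410.18880, 2024.

[18] G. Pacreau, K. Lounici, Robust covariance estimation with missing values and cell-wise contamination, in: Advances in Neural Information Processing Systems, 2023.

[19] G. Pison, P.J. Rousseeuw, P. Filzmoser, C. Croux, Robust factor analysis, J. Multivariate Anal. 84 (2003) 145–172.

[20] R.L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954) 351–360.

[21] M.S. Pydi, V. Jog, Adversarial risk via optimal transport and optimal couplings, in: International Conference on Machine Learning, 2020.

[22] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.
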